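# Sharp Sample Complexity of Sparse Blind Deconvolution with Many Random Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many observations $y_i=\sum_{k=1}^K a_k\circledast x_{ik}$ are needed to learn $K$ kernels of length $n$, when the inputs are Bernoulli–Gaussian with a fixed sparsity level $\theta$. Qu, Li and Zhu, who treated $K=1$, conjectured that this number grows linearly in $K$. We disprove the conjecture and find the true growth. Take uniformly random kernels, any $\theta$ outside a countable set, and any even $d\ge4$. Whenever $Cn^{d-4}\log n\le K\le n^{d-2}/\log^d n$, recovery to constant accuracy takes $\Theta(K^d)$ samples. The lower bound holds for every estimator, even though the observations are noiseless. The upper bound is attained by an exponential-time search. For prime $n$ and $K=\lfloor n^\alpha\rfloor$ with $\alpha>2$, we also construct incoherent tight frames that need more than $K^{2\alpha+1}$ samples, roughly the square of the random case for large $\alpha$. For the same values of $\theta$, this exponent is optimal up to an additive constant.

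## 1 Introduction

Suppose that we observe superpositions of circulant convolutions,

$$y_i=\sum_{k=1}^K a_k\circledast x_{ik}\in\mathbb R^n,\qquad 1\le i\le p, \tag{1}$$

and want to estimate the kernels $a_1,\dots,a_K$ without seeing the sparse inputs $x_{ik}$. For $K=1$ this is multichannel sparse blind deconvolution (MCS-BD). For general $K$ it is convolutional dictionary learning (CDL).

**Prior arts.** Following [WC16, LB19], Qu, Li and Zhu [QLZ19] solved MCS-BD by gradient descent on a Huber loss, followed by rounding. They use $\widetilde O(n^5)$ samples for a well-conditioned kernel at constant sparsity. Shi and Chi [SC21] obtained approximate recovery from $\widetilde O(n^{4.5})$ samples.

In their closing paragraph, the authors of [QLZ19] conjecture that their approach extends to (1) with a sample size proportional to $K$. Later work [QZL+20] gives guarantees for CDL with incoherent kernels, but its sufficient conditions involve high powers of $K$. We know of no published lower bound showing that such powers are needed.

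**Contributions of this paper.** We show that no method can achieve the conjectured scaling at constant sparsity.

> For random kernels, fixed sparsity, and $C\log n\le K\le n^{O(1)}$, the sample complexity is $\Theta(K^d)$, outside polylogarithmic transition windows. Here $d$ is the lowest order at which the cumulant tensor of the data is nonzero and has more free entries than there are unknowns.

The exponent $d$ is unbounded, so no single polynomial in $n$ and $K$ bounds the sample complexity. We also show that incoherence and perfect conditioning do not guarantee the random-kernel rate. Table 1 summarizes the results.

| Kernels | Range of $K$ | Necessary $p$ | Sufficient $p$ |
|---|---|---|---|
| well conditioned [QLZ19], [SC21] | $K=1$ | not studied | $\widetilde O(n^5)$, $\widetilde O(n^{4.5})$ |
| random | $1\ll K\ll n^2$ | $cK^4$ | $CK^4$ |
| random | $n^2\ll K\ll n^4$ | $cK^6$ | $CK^6$ |
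| random | $n^{d-4}\ll K\ll n^{d-2}$ | $cK^d$ | $CK^d$ |
| worst incoherent tight frame, $n$ prime | $K=\lfloor n^\alpha\rfloor$, $\alpha>2$ | $K^{2\lceil\alpha\rceil+1}$ | $K^{2\alpha+7}$ |

*Table 1. Sample sizes for fixed regular $\theta$ (Section 2.2) and even $d$. The sign $\ll$ hides logarithmic factors. The last four rows concern constant accuracy and place no limit on running time.*

**Organization.** Section 2 sets up the model. Section 3 states the results and the propositions behind them. Section 4 discusses related work. All proofs are in the appendices.

## 2 Problem Formulation

### 2.1 Assumptions and intrinsic properties

**Assumptions.** The kernels $A=(a_1,\dots,a_K)$ lie on the unit sphere $\mathbb S^{n-1}$. We call them *random* if they are independent and uniform. The entries of the inputs are i.i.d. $\mathcal{BG}(\theta)$, meaning that each is the product of a Bernoulli$(\theta)$ variable and an independent standard Gaussian. The inputs are independent of $A$. An estimator knows $\theta$ and $K$, sees $Y=(y_1,\dots,y_p)$, and returns unit vectors $q_1,\dots,q_K$.

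**Intrinsic symmetry.** The law of $Y$ is unchanged if kernels are permuted, negated or cyclically shifted. Write $\mathrm s_\ell[\cdot]$ for the shift by $\ell$. An estimator achieves *$\varepsilon$-recovery* if, after relabeling, each $q_k$ is within distance $\varepsilon$ of a signed shift of $a_k$. Our lower bounds concern the weaker goal of achieving a nontrivial *overlap*

$$\mathrm{ov}=\frac1K\sum_{k=1}^K\max_{k',\ell}\ \langle a_k,\mathrm s_\ell[q_{k'}]\rangle^2\in[0,1].$$

### 2.2 Cumulants of the observations

The *atoms* $v_j$ of a family $A$ are all the shifts of its kernels. Its *coherence* is $\max_{j\ne j'}|\langle v_j,v_{j'}\rangle|$. Put

$$T_{2r}(A)=\sum_j v_j^{\otimes 2r},\qquad S_{2r}(q)=\sum_j\langle v_j,q\rangle^{2r},\qquad \Lambda(z)=\log(1-\theta+\theta e^z)=\sum_{r\ge1}c_r\frac{z^r}{r!}.$$

Then

$$\log\mathbb E\cos\langle y_i,q\rangle=\sum_j\Lambda\big(-\langle v_j,q\rangle^2/2\big), \tag{2}$$

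so the cumulant tensor of order $2r$ is proportional to $c_rT_{2r}(A)$.

Let $\mathcal D=\{2r:c_r\ne0\}$. For $\theta\in(0,1)$, this set contains $2$ and $4$. It is infinite because $\Lambda$ is not a polynomial. We call $\theta$ *regular* if $\mathcal D$ contains every positive even integer. Each $c_r$ is a polynomial in $\theta$ with linear coefficient $1$, so all but countably many $\theta$ are regular.

## 3 Main Results and Analysis

**Theorem 3.1 (Random kernels).** *Fix $\theta\in(0,1)$, $\varepsilon\in(0,1/4)$, and consecutive elements $d_-<d$ of $\mathcal D$. There is a constant $C=C(\theta,\varepsilon,d)$ such that the following holds for large $n$. Suppose that the kernels are random and*

$$Cn^{d_--2}\log n\ \le\ K\ \le\ n^{d-2}/\log^d n.$$

1. *If $p\le K^d/C$, every estimator has $\mathbb E[\mathrm{ov}]\le\varepsilon$.*
2. *If $p\ge CK^d$, some estimator achieves $\varepsilon$-recovery with probability $1-o(1)$.*

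Next, let $\mathcal T$ be the class of families of $K$ unit kernels with $T_2(A)=KI$ and coherence at most $(\log n)/\sqrt n$. Their atoms form incoherent unit-norm tight frames.

**Theorem 3.2 (Incoherent tight frames).** *Fix $\theta\in(0,1)$, $\varepsilon\in(0,1/4)$ and $\alpha>2$. Let $n$ be a large prime and $K=\lfloor n^\alpha\rfloor$.*

1. *If $p\le K^{2\lceil\alpha\rceil+1}$, then for every estimator there is $A\in\mathcal T$ with $\mathbb E[\mathrm{ov}]=o(1)$. Moreover, $A$ can be chosen so that every kernel has an orthogonal circulant matrix.*
2. *If $\theta$ is regular and $p\ge K^{2\alpha+7}$, one estimator achieves $\varepsilon$-recovery with probability $1-o(1)$ for every $A\in\mathcal T$.*

The quartic lower bound also has a version for vanishing $\theta$.

**Theorem 3.3 (Sparser inputs).** *For each $\varepsilon>0$ there is $C=C(\varepsilon)$ such that the following holds for large $n$ and all $\theta\in(0,1)$. If the kernels are random, $C\theta^{-1}\log n\le K\le n^2$, and $p\le\theta^2K^4/(C\log^4n)$, then every estimator has $\mathbb E[\mathrm{ov}]\le\varepsilon$.*

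**Remark 1.**

- *The conjecture.* One may read it as $p=K\,\mathrm{polylog}(n)$, following the experiments of [QLZ19], or as $p=\widetilde O(Kn^5)$, following their theorem. For fixed $\theta$ and $K=\lfloor n^\alpha\rfloor$ with $\alpha<2$, the first reading fails for every $\alpha>0$ and the second for $\alpha>5/3$.
- *Jumps.* For regular $\theta$, the sample complexity jumps from about $n^8$ to about $n^{12}$ as $K$ crosses a polylogarithmic window around $n^2$.
- *Exceptional sparsity levels.* At $\theta=(3-\sqrt3)/6\approx0.211$ we have $c_4=0$ and $c_3c_5\neq0$. The exponent then goes directly from $6$ to $10$.
- *Scope.* In all three theorems the expected number $\theta nK$ of active atoms per sample exceeds $n$. We recover the kernels, not the inputs.

### 3.1 How little one observation reveals

We reveal some of the kernels to the estimator and keep a family $A_0$ hidden. Let $P_{A_0}$ be the law of

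$$\sum_{a_k\in A_0}a_k\circledast x_k+\sigma g,\qquad g\sim\mathcal N(0,I).$$

**Proposition 3.4 (Known kernels act as noise).** *Let $A=(A_0,A_1)$ with $T_2(A_1)\succeq\frac K4I$, and let $\sigma^2=\theta K/8$. There is a randomized map, depending on $A_1$ but not on $A_0$, that turns $p$ independent samples from $P_{A_0}$ into data within total variation distance $pne^{-\theta K/32}$ of $Y$.*

For $d=4$ it suffices to hide one kernel. For $d\ge6$ we hide a constant fraction of them and use the following comparison.

**Proposition 3.5 (Comparison by cumulants).** *Let $n\ge20$, $m\ge n^2$ and $\sigma^2\ge32m$. Let $A_0,A_0'$ be families of $m$ unit kernels, both satisfying*

$$\|T_2-mI\|\le m/(2n). \tag{3}$$

*Then for every integer $d\ge1$,*

$$\mathrm{KL}(P_{A_0}\|P_{A_0'})\le C(d)\Big[\sum_{r=1}^{d+2}\frac{c_r^2}{\sigma^{4r}}\|T_{2r}(A_0)-T_{2r}(A_0')\|_F^2+\sigma^{-2d}+(2/e)^n\Big].$$

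**Remark 2.** The constant does not depend on the dimension, although the hidden signal may carry a constant fraction of the total power. This is what makes Theorem 3.1 sharp. By shift invariance, the cumulants of order below $d$ can be recorded to the needed precision in $O(n^{d_--1}\log n)$ bits. Once they are known, each observation adds only $O(nK/K^d)$ bits. A nontrivial overlap requires $\Omega(nK)$ bits.

### 3.2 From cumulants to recovery

The estimators scan a net of the sphere for peaks of $S_d$. Here $\widehat q$ denotes the unnormalized discrete Fourier transform.

**Proposition 3.6 (Estimating $S_d$).** *Let $d\in\mathcal D$, $\delta\in(0,1)$, and let $A$ be fixed with $\|T_2(A)\|\le2K$. Let $\mathcal N$ be a finite set of unit vectors with $\|\widehat q\|_\infty\le M$. There are a statistic $\widetilde S_d$ and a constant $C=C(\theta,d)$ such that, if*

$$p\ge C\delta^{-2}M^2K^d\big(1+n^{-1}\log|\mathcal N|\big),$$

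*then with probability at least $1-Ce^{-n}$,*

$$|\widetilde S_d(q)-S_d(q)|\le\delta+CS_d(q)/K\qquad\text{for all }q\in\mathcal N.$$

**Proposition 3.7 (Peaks of $S_d$).** *Fix an even $d\ge4$ and constants $M,C_0$. Let the kernels be random with $K\le n^{d-2}/\log^dn$. Let $\mathcal N$ be a deterministic set of at most $C_0^n$ unit vectors with $\|\widehat q\|_\infty\le M$. Put $\rho(q)=\max_j|\langle v_j,q\rangle|$ and $\mu_d=\mathbb ES_d(q)$, which is the same for all unit $q$. With probability $1-o(1)$, uniformly on $\mathcal N$,*

$$\rho(q)^d-o(1)\ \le\ S_d(q)-\mu_d\ \le\ \rho(q)^2+o(1).$$

**Remark 3.** When $q$ has a bounded spectrum, the $n$ shifts of one observation are as useful as $n$ independent samples. This cancels the entropy of the net, which is why the sample size in Theorem 3.1 has no factor of $n$.

### 3.3 Incoherent kernels that hide from their cumulants

A *sign filter* is a vector $h$ with $\widehat h(\omega)=\widehat h(-\omega)\in\{\pm1\}$ for all $\omega$. Convolution with $h$ is an orthogonal map. For a prime $n>2R$, let $U$ consist of the $n^{R-1}$ real unit kernels

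$$\widehat u_\beta(\omega)=\exp\Big(\frac{2\pi\mathrm i}{n}\big(\beta_1\omega^3+\beta_2\omega^5+\dots+\beta_{R-1}\omega^{2R-1}\big)\Big),\qquad\beta\in\mathbb F_n^{R-1}.$$

**Proposition 3.8.** *For every sign filter $h$, the family $h\circledast U$ has coherence at most $2R/\sqrt n$, and $T_{2r}(h\circledast U)=T_{2r}(U)$ for all $r\le R$.*

The hard instances in Theorem 3.2 are built from independently filtered copies of $U$.

## 4 Discussion and Conclusion

### 4.1 Relation to the literature

**Overcomplete dictionaries and ICA.** For unstructured dictionaries, the sample bound of Anandkumar, Ge and Janzamin [AGJ14] contains a term that is quartic in the number of atoms at constant sparsity. It is an upper bound, and it assumes a warm start when the overcompleteness grows.

Our estimators combine three existing ideas. Atoms are located as maximizers of $S_d$ in [BKS15]. The logarithm of the characteristic function is used in [GVX14]. Splitting an empirical moment into a bulk and a few large terms is a standard device; see [ALPT10].

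**Lower bounds.** Anderson et al. [ABG+14] prove exponential lower bounds for ICA in fixed dimension. Our dimension grows, and the bounds are matched. The minimax bounds of [JEG16, SPM18] are for noisy observations, and [SPM18] measures reconstruction error rather than kernel error. The preprint [Sep26] studies how rates for Bernoulli–Gaussian dictionaries depend on separation and accuracy.

**Orbit recovery.** In multi-reference alignment at high noise, the lowest informative moment determines the sample complexity, and this order can be predicted by counting invariants [BNR20, BBK+23]. We borrow that principle, and Proposition 3.5 is an analogue of the moment bounds on relative entropy used there. Those bounds are effective when the noise level exceeds the norm of the whole signal. Here that norm is of order $\sigma\sqrt n$, so a different comparison is needed.

**Algebraic sequences.** Polynomial-phase sequences are classical low-correlation families [All80]. The power-sum argument for Proposition 3.8 comes from the theory of negacyclic codes [Ber68].

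### 4.2 Future directions

**Efficient methods.** Our lower bounds apply to every extension of the Huber method of [QLZ19]. We do not show that any efficient method attains them.

**Remaining regimes.** We leave open the transition windows, the range $\theta K=O(\log n)$, and the exact exponent in Theorem 3.2. In particular, our results do not exclude linear scaling when $\theta K<1$.

## Appendix A: Basic Notations and Tools

Unless stated otherwise, the constants $c,C$ depend only on the fixed parameters of the statement being proved, and $o(1)$ refers to $n\to\infty$. We write $C_a$ for the circulant matrix of $a$. The matrix $T_2(A)=\sum_kC_{a_k}C_{a_k}^\top$ has eigenvalues $\sum_k|\widehat a_k(\omega)|^2$.

We use the following standard results.

- **(T1)** An $L$-Lipschitz function $f$ of any number of random kernels satisfies $\mathbb P(|f-\mathbb Ef|>t)\le2e^{-cnt^2/L^2}$. This follows by tensorizing the log-Sobolev inequality of the sphere [Led01, Ch. 5].
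- **(T2)** If independent $n\times n$ matrices satisfy $0\preceq X_j\preceq I$ and $\sum\mathbb EX_j\succeq\mu I$, then $\sum X_j\succeq\frac\mu2I$ with probability at least $1-ne^{-\mu/8}$ [Tro12].
- **(T3)** For every law $Q$, we have $I(X;Y)\le\mathbb E\,\mathrm{KL}(P_{Y|X}\|Q)$. Also $\mathrm{KL}\le\log(1+\chi^2)$, and $\mathbb Ef(X,Y)\le I(X;Y)+\sup_y\log\mathbb Ee^{f(X,y)}$ for bounded $f$. For independent $X_k$, we have $\sum_kI(X_k;Y)\le I((X_k)_k;Y)$ [PW25].
- **(T4)** Let $\gamma=\mathcal N(0,I)$, and let $\zeta\in\mathbb C^n$ be standard complex Gaussian, with $\mathbb E|\zeta_1|^2=1$. For $L\in L^2(\gamma)$, the function $F(\zeta)=\int L(y)e^{\zeta^\top y-\zeta^\top\zeta/2}d\gamma(y)$ satisfies $\mathbb E|F(\zeta)|^2=\|L\|_{L^2(\gamma)}^2$. A real symmetric tensor $T$ of order $k$ satisfies $\mathbb E|\langle T,\zeta^{\otimes k}\rangle|^2=k!\|T\|_F^2$ [Bar61].
- **(T5)** For prime $n$ and $f\in\mathbb F_n[X]$ with $1\le\deg f<n$, we have $|\sum_\omega e^{2\pi\mathrm if(\omega)/n}|\le(\deg f-1)\sqrt n$ [Wei48].

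**Random kernels.** For a random kernel $a$ and a unit vector $q$, the even moments of $\sqrt n\langle a,q\rangle$ are at most those of $\mathcal N(0,1)$. Each $|\widehat a(\omega)|^2$ is either of the form $n\langle a,q\rangle^2$ or an average of two such terms. Hence

$$\mathbb Ee^{n\langle a,q\rangle^2/4}\le\sqrt2,\qquad\mathbb Ee^{|\widehat a(\omega)|^2/4}\le\sqrt2,\qquad\mathbb E|\widehat a(\omega)|^4\le3,\qquad\mathbb E|\widehat a(\omega)|^8\le105. \tag{4}$$

Since $\mathbb E|\widehat a(\omega)|^2=1$, Bernstein's inequality gives, for $m$ random kernels and $0<t\le1$,

$$\mathbb P(\|T_2-mI\|>tm)\le2ne^{-cmt^2}. \tag{5}$$

The inner product of two distinct atoms is centered and $2$-Lipschitz in the kernels. By (T1), if $K\le n^{O(1)}$, then with probability $1-o(1)$,

$$\text{the coherence is at most }(\log n)/\sqrt n. \tag{6}$$

**Lemma A.1.** *An $L$-Lipschitz function $f$ of i.i.d. $\mathcal{BG}(\theta)$ variables satisfies $\mathbb P(|f-\mathbb Ef|>t)\le2e^{-c(\theta)t^2/L^2}$.*

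*Proof.* By Gaussian concentration, it suffices to write a $\mathcal{BG}(\theta)$ variable as a Lipschitz function $\psi$ of a standard Gaussian. Let $\overline\Phi$ be the Gaussian tail function, and let $\overline\Phi(t_0)=\theta/2$. Take $\psi$ odd, zero on $[0,t_0]$, and given by $\theta\overline\Phi(\psi(t))=\overline\Phi(t)$ for $t\ge t_0$. This function is continuous and gives the required law.

The hazard rate $\varkappa=-\overline\Phi'/\overline\Phi$ is comparable to $1+t$ on $[0,\infty)$. For $t>t_0$ we have $\int_{\psi(t)}^t\varkappa=\log(1/\theta)$, so $t-\psi(t)$ is bounded. Therefore $\psi'(t)=\varkappa(t)/\varkappa(\psi(t))$ is bounded. ∎

**Lemma A.2 (Information controls overlap).** *Let $\mathcal Q$ be a list of $N$ unit vectors computed from data $Y$.*

*(a) If $A_0$ consists of $m$ random kernels, then*

$$\frac1m\sum_{k}\mathbb E\max_{q\in\mathcal Q}\langle a_k,q\rangle^2\le\frac4n\Big(\frac{I(A_0;Y)}m+\log2N\Big).$$

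*(b) If $u$ is a fixed unit vector, $h$ is a uniformly random sign filter, and $M>0$, then*

$$\mathbb E\max_{q\in\mathcal Q}\langle h\circledast u,q\rangle^2\le\frac2n\sum_{|\widehat u(\omega)|>M}|\widehat u(\omega)|^2+\frac{16M^2}n\big(I(h;Y)+\log2N\big).$$

*Proof.* For (a), apply (T3) and (4) to $f=\frac n4\max_q\langle a_k,q\rangle^2$, and sum over $k$.

For (b), write $u=u'+u''$, where $u''$ keeps the frequencies with $|\widehat u|>M$. Let $\Pi_\omega$ be the projection onto the frequencies $\{\omega,-\omega\}$. For fixed unit $q$, the variable $X_q=\langle h\circledast u',q\rangle$ is a Rademacher sum with coefficients $\langle\Pi_\omega u',\Pi_\omega q\rangle$. Since $\|\Pi_\omega u'\|^2\le2M^2/n$, its variance is at most $2M^2/n$. Thus $\mathbb Ee^{nX_q^2/(8M^2)}\le\sqrt2$. Apply (T3) to $f=n\max_qX_q^2/(8M^2)$, and use $\langle h\circledast u,q\rangle^2\le2X_q^2+2\|u''\|^2$. ∎

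## Appendix B: Divergence Bounds

**Proof of Proposition 3.4.** For each $i$, draw Bernoulli$(\theta)$ variables $b_{ij}$ indexed by the atoms of $A_1$, and put $\Sigma_i=\sum_jb_{ij}v_jv_j^\top$. Given these supports, the contribution of $A_1$ to $y_i$ has law $\mathcal N(0,\Sigma_i)$. By (T2), all $\Sigma_i\succeq\sigma^2I$ except with probability $pne^{-\theta K/32}$. On that event, adding independent $\mathcal N(0,\Sigma_i-\sigma^2I)$ noise to the $i$-th sample reproduces the conditional law of $Y$. ∎

**Lemma B.1 (One hidden kernel).** *Let $\|\widehat u\|_\infty^2\le\sigma^2/2$ and $\Sigma=\theta C_uC_u^\top+\sigma^2I$. Then*

$$\mathrm{KL}\big(P_u\,\|\,\mathcal N(0,\Sigma)\big)\le\sigma^{-8}\min\big\{\|\widehat u\|_8^8,\ n\theta^2\|\widehat u\|_\infty^8\big\}.$$

*Proof.* Put $B=\Sigma^{-1/2}C_u$ and $G=B^\top B$. The matrix $G$ is circulant, with eigenvalues at most $|\widehat u(\omega)|^2/\sigma^2\le1/2$. After whitening by $\Sigma$, the law $P_u$ is a mixture of $\mathcal N(0,I+\Delta)$. Here $\Delta=B\,\mathrm{diag}(\xi)B^\top$, and $\xi$ has i.i.d. centered Bernoulli entries. With $\Delta'$ an independent copy, Gaussian integration gives

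$$1+\chi^2=\mathbb E\det(I-\Delta\Delta')^{-1/2}. \tag{7}$$

Since $\|\Delta\Delta'\|\le1/4$, the series for the logarithm gives

$$-\tfrac12\log\det(I-\Delta\Delta')\le\tfrac12\mathrm{tr}(\Delta\Delta')+\tfrac13\|\Delta\Delta'\|_F^2.$$

Hölder's inequality for Schatten norms gives $\|\Delta\Delta'\|_F^2\le\mathrm{tr}\,G^4$. Next, $\mathrm{tr}(\Delta\Delta')=\xi^\top w$, where $w=(G\odot G)\xi'$ and $\odot$ is the entrywise product. Each entry of $w$ is at most $n^{-1}\mathrm{tr}\,G^2$ in absolute value, so $\|w\|^2\le\mathrm{tr}\,G^4$. Hoeffding's lemma gives $\mathbb E_\xi e^{\xi^\top w/2}\le e^{\|w\|^2/32}$. Hence $\log(1+\chi^2)\le\mathrm{tr}\,G^4$, which proves the first bound.

For the second, put $\sigma_0=\sigma/\|\widehat u\|_\infty$. Multiplying by $C_u$ and adding $\mathcal N(0,\sigma^2I-\sigma_0^2C_uC_u^\top)$ noise maps the law of $x+\sigma_0g$ to $P_u$. It also maps $\mathcal N(0,(\theta+\sigma_0^2)I)$ to $\mathcal N(0,\Sigma)$. So the divergence is at most $n$ times a scalar divergence. For the latter, (7) holds with $\Delta=\xi_1/(\theta+\sigma_0^2)$. The inequality $(1-t)^{-1/2}\le1+t/2+t^2$ for $|t|\le1/4$ gives $\chi^2\le(\mathbb E\Delta^2)^2\le\theta^2/\sigma_0^8$. ∎

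**Proof of Proposition 3.5.** Divide the observation by $\sqrt\lambda$, where

$$\lambda=\frac{\sigma^2+\theta m}{1+1/n}\ge\frac{\sigma^2}2\ge16m.$$

This is slightly less than the average variance of a coordinate, a choice that will bound the likelihood ratio from below. Given the Bernoulli supports $b_j$, the rescaled observation has law $\mathcal N(0,I+\Delta)$, where

$$\Delta=\frac1nI+\frac1\lambda\Big(\sum_jb_jv_jv_j^\top-\theta mI\Big),\qquad\|\Delta\|\le\frac1n+\frac{2m}\lambda\le\frac14.$$

The mean $\overline\Delta=\mathbb E\Delta$ has trace $1$, and by (3) its eigenvalues lie in $[\frac1{2n},\frac2n]$. Moreover,

$$\mathbb E\Delta^2=\overline\Delta^2+\theta(1-\theta)\lambda^{-2}T_2\preceq5n^{-2}I.$$

Thus $\mathbb E[\Delta-2\Delta^2]\succeq0$.

*A pointwise lower bound.* The log-density of $\mathcal N(0,I+\Delta)$ with respect to $\gamma$ is

$$-\tfrac12\log\det(I+\Delta)+\tfrac12y^\top\big(I-(I+\Delta)^{-1}\big)y\ \ge\ -\tfrac12\mathrm{tr}\,\Delta+\tfrac12y^\top(\Delta-2\Delta^2)y.$$

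By Jensen's inequality, the densities $L,L'$ of the two rescaled mixtures with respect to $\gamma$ are at least $e^{-1/2}$ everywhere. Therefore, by (T4),

$$\mathrm{KL}(P_{A_0}\|P_{A_0'})\le\int\frac{(L-L')^2}{L'}\,d\gamma\le e^{1/2}\,\mathbb E|F(\zeta)-F'(\zeta)|^2.$$

Here, with $z_j=(v_j^\top\zeta)^2/(2\lambda)$,

$$F(\zeta)=\mathbb E_b\,e^{\zeta^\top\Delta\zeta/2}=e^{(\sigma^2/\lambda-1)\zeta^\top\zeta/2}\prod_j(1-\theta+\theta e^{z_j}),$$

and $F',z_j'$ are defined in the same way from $A_0'$.

*The region $\|\zeta\|^2>4n$.* We always have $|F|,|F'|\le e^{\|\zeta\|^2/8}$. This region therefore contributes at most $4e^{-n}\mathbb Ee^{\|\zeta\|^2/2}=4(2/e)^n$.

*The region $\|\zeta\|^2\le4n$.* Here $|z_j|\le2n/\lambda\le\lambda^{-1/2}$ and $\sum_j|z_j|\le4mn/\lambda$. Hence $\sum_j|z_j|^2\le8mn^2/\lambda^2\le1$. Hoeffding's lemma gives

$$|F|\le\exp\Big(\tfrac12\|\overline\Delta\|\,\|\zeta\|^2+\tfrac18\sum_j|z_j|^2\Big)\le e^5,$$

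and the same holds for $F'$. Since $|e^s-e^t|\le|s-t|\max(|e^s|,|e^t|)$ for complex $s,t$,

$$|F-F'|\le e^5\Big|\sum_j\Lambda(z_j)-\sum_j\Lambda(z_j')\Big|=e^5\Big|\sum_{r\ge1}\frac{c_r}{r!(2\lambda)^r}\big\langle T_{2r}(A_0)-T_{2r}(A_0'),\zeta^{\otimes2r}\big\rangle\Big|.$$

On $|z|\le1/3$, the function $\Lambda$ is analytic and bounded by $1$, so $|c_r|/r!\le3^r$. Each family has $nm\le\lambda^{3/2}$ atoms. The terms with $r\ge d+3$ therefore total at most

$$2\lambda^{3/2}\sum_{r\ge d+3}(3\lambda^{-1/2})^r\le C(d)\lambda^{-d/2}.$$

By (T4), each of the remaining $d+2$ terms has second moment at most $c_r^2\lambda^{-2r}\|T_{2r}(A_0)-T_{2r}(A_0')\|_F^2$. Cauchy–Schwarz and $\lambda\ge\sigma^2/2$ finish the proof. ∎

## Appendix C: Proofs of the Lower Bounds

Set $\sigma^2=\theta K/8$. In each proof below, the hidden family $A_0$ is independent of the rest $A_1$, which contains at least $K/2$ kernels. The condition $T_2(A_1)\succeq\frac K4I$ holds with probability $1-o(1)$, either by (5) or by construction. Also $pne^{-\theta K/32}=o(1)$, because $p\le n^{O(1)}$ and $\theta K\ge C\log n$ with $C$ large.

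We apply Proposition 3.4 and condition on $A_1$ and all auxiliary randomness. At a cost of $o(1)$ in the expected overlap of each hidden kernel, we may then assume that the estimator is a function of $\widetilde Y\sim P_{A_0}^{\otimes p}$. The shifts of its outputs form a list of $N=nK$ vectors, and $\log2N=o(n)$.

For random kernels, the law of $(a_k,Y)$ does not depend on $k$. So it suffices to bound the average overlap of the hidden kernels.

**Proof of Theorem 3.1(1) for $d=4$, and of Theorem 3.3.** Hide one kernel. Generate it as $h\circledast u$, where $u$ is uniform on the sphere and $h$ is an independent uniform sign filter, and reveal $u$. By (4), the condition $\|\widehat u\|_\infty^2\le\sigma^2/2$ fails with probability at most $\sqrt2ne^{-\sigma^2/8}=o(1)$.

The Gaussian law in Lemma B.1 is the same for all kernels $h\circledast u$. By (T3), the information $I(h;\widetilde Y)$ given $u$ is therefore at most $p$ times the bound in that lemma.

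Apply Lemma A.2(b) and average over $u$. By (4), its first term has mean at most $6/M^2$, and $\mathbb E\|\widehat u\|_\infty^8=O(\log^4n)$. We obtain

$$\mathbb E[\mathrm{ov}]\le\frac6{M^2}+C_1M^2\,\frac{p\min\{1,\theta^2\log^4n\}}{(\theta K)^4}+o(1),$$

with an absolute constant $C_1$. Take $M^2=12/\varepsilon$. The two choices in the minimum give the two statements. ∎

**Proof of Theorem 3.1(1) for $d\ge6$.** Hide $m=\lfloor\theta K/256\rfloor$ kernels, so that $\sigma^2\ge32m$. Since $d_-\ge4$, the number $m$ is at least a large multiple of $n^2\log n$. By (5), the event $\mathcal G$ that (3) holds has probability $1-o(1)$. Off $\mathcal G$, replace $\widetilde Y$ by a fixed symbol. This changes the expected overlap by $o(1)$.

*Recording the low orders.* Define a label $Z=Z(A_0)$ as follows. Off $\mathcal G$, it is a fixed symbol. On $\mathcal G$, it lists the entries of $T_{2r}(A_0)$ for $2r\le d_-$, rounded down to multiples of $K^{-d/2}$.

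These tensors are invariant under a simultaneous shift of all indices, so at most $2n^{d_--1}$ entries determine them. Each entry is bounded by $nm$, so it has at most $n^{C}$ rounded values. Hence the entropy satisfies

$$H(Z)\le Cn^{d_--1}\log n.$$

*The remaining information.* Let $A_0'$ be a conditionally independent copy of $A_0$ given $Z$. Applying (T3) conditionally on $Z$, and averaging over $A_0'$, gives

$$I(A_0;\widetilde Y)\le H(Z)+p\,\mathbb E\big[\mathbf 1_{\mathcal G}\,\mathrm{KL}(P_{A_0}\|P_{A_0'})\big].$$

On $\mathcal G$ both families satisfy (3), so Proposition 3.5 applies. We bound its terms in three groups.

- For $2r\le d_-$, the term is at most $C\sigma^{-4r}n^{2r}K^{-d}\le CK^{-d}$.
- For $d_-<2r<d$, we have $c_r=0$.
- For $2r\ge d$, both tensors have the same marginal law, that of a sum of $m$ i.i.d. terms. For a single kernel $a$, we have $\|T_{2r}(a)\|_F^2=\sum_{j,j'}\langle v_j,v_{j'}\rangle^{2r}\le\|T_2(a)\|_F^2=\|\widehat a\|_4^4$. So by (4),
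$$\mathbb E\|T_{2r}(A_0)-T_{2r}(A_0')\|_F^2\le4\,\mathbb E\|T_{2r}(A_0)-\mathbb ET_{2r}(A_0)\|_F^2\le12mn.$$

Since $(2/e)^n\le K^{-d}$ for large $n$, we conclude that

$$I(A_0;\widetilde Y)\le Cn^{d_--1}\log n+Cp\,mn/K^d.$$

Lemma A.2(a) now gives

$$\mathbb E[\mathrm{ov}]\le C_2\Big(\frac{n^{d_--2}\log n}K+\frac p{K^d}\Big)+o(1),$$

with $C_2=C_2(\theta,d)$. This is at most $\varepsilon$ when the constant in the theorem is large enough. ∎

**Proof of Proposition 3.8.** A shift adds a linear phase. So the atoms of $h\circledast U$ have transforms $\widehat h(\omega)e^{2\pi\mathrm if(\omega)/n}$, where $f$ runs over all odd polynomials of degree at most $2R-1$. Parseval's identity and (T5) give the coherence bound.

Now take the Fourier transform of $T_{2r}(h\circledast U)$ in every index. Summing over $f$ shows that the entry at $(\omega_1,\dots,\omega_{2r})$ is

$$n^R\prod_i\widehat h(\omega_i)\cdot\mathbf 1\Big\{\sum_i\omega_i^l=0\text{ in }\mathbb F_n\text{ for }l=1,3,\dots,2R-1\Big\}.$$

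Suppose that the indicator is $1$ and $r\le R$. Since $n>2R$, Newton's identities show by induction that all elementary symmetric functions of odd degree in the $\omega_i$ vanish. Then $\prod_i(X-\omega_i)$ is an even polynomial, so the $\omega_i$ split into pairs $\omega,-\omega$. Thus $\prod_i\widehat h(\omega_i)=1$. ∎

**Proof of Theorem 3.2(1).** Put $R=\lceil\alpha\rceil\ge3$ and $m=n^{R-1}$, so that $n^2\le m=o(K)$. Concatenate blocks $h_1\circledast U,\ h_2\circledast U,\dots$ with independent uniform sign filters, and keep the first $K$ kernels. Every kernel has $|\widehat a|\equiv1$, so its circulant matrix is orthogonal and $T_2(A)=KI$.

An inner product between atoms of different blocks is, conditionally on one of the two filters, a Rademacher sum with variance at most $2/n$. Hoeffding's inequality and Proposition 3.8 show that $A\in\mathcal T$ with probability $1-o(1)$.

Hide one complete block $h\circledast U$. Its tensors $T_{2r}$ do not depend on $h$ for $r\le R$. For $r>R$,

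$$\|T_{2r}\|_F^2=\sum_{j,j'}\langle v_j,v_{j'}\rangle^{2r}\le nm+(2R/\sqrt n)^{2R}\,\|T_2\|_F^2\le2nm,$$

because $\|T_2\|_F^2=nm^2$. Proposition 3.5 with $d=2R+2$ and $A_0'=U$ gives

$$I(h;\widetilde Y)\le Cp\,nm/K^{2R+2}\le Cnm/K=o(n).$$

By Lemma A.2(b) with $M=1$, every kernel in a complete block has expected overlap $o(1)$. The incomplete block contains only $o(K)$ kernels. So $\mathbb E[\mathrm{ov}]=o(1)$ under this prior, and also under the prior conditioned on $\mathcal T$. Some $A\in\mathcal T$ in its support therefore has $\mathbb E[\mathrm{ov}]=o(1)$. ∎

## Appendix D: Proofs of the Upper Bounds

**Proof of Proposition 3.6.** Put $r=d/2$ and $w_j=\langle v_j,q\rangle$. For $l=0,\dots,r$, let

$$\widetilde\phi_l(q)=\frac1{np}\sum_{i=1}^p\sum_{\ell=0}^{n-1}\cos\Big(\sqrt{l/K}\,\langle y_i,\mathrm s_\ell[q]\rangle\Big),$$

and define

$$\widetilde S_d(q)=\frac{(-2K)^r}{c_r}\sum_{l=0}^r(-1)^{r-l}\binom rl\log\max\{\widetilde\phi_l(q),e^{-r}\}.$$

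By (2) and shift invariance, $\phi_l=\mathbb E\widetilde\phi_l$ satisfies $\log\phi_l=\sum_j\Lambda(-lw_j^2/(2K))$. This is at least $-r$, since $\Lambda(z)\ge z$ for $z\le0$ and $\sum_jw_j^2\le2K$.

*Fluctuation.* The linear map from the inputs to $(\langle y_i,\mathrm s_\ell[q]\rangle)_{i,\ell}$ has norm at most $M\sqrt{2K}$. So $\widetilde\phi_l(q)$ is $M\sqrt{2r/(np)}$-Lipschitz in the inputs. By Lemma A.1 and a union bound, with probability at least $1-Ce^{-n}$,

$$\max_{l,q}|\widetilde\phi_l-\phi_l|\le CM\sqrt{(n+\log|\mathcal N|)/(np)}.$$

For the stated $p$, replacing each $\widetilde\phi_l$ by $\phi_l$ therefore changes $\widetilde S_d$ by at most $\delta$.

*Bias.* After this replacement, the mean value theorem for $r$-th differences shows that the statistic equals $\sum_jw_j^d\,\Lambda^{(r)}(t_j)/c_r$ for some $t_j\in[-r/(2K),0]$. Finally, $|\Lambda^{(r)}(t_j)/c_r-1|\le C/K$. ∎

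**Proof of Proposition 3.7.** For $q\in\mathcal N$, the map $A\mapsto w=(\langle v_j,q\rangle)_j$ is linear with norm at most $M$. By (4), we can choose $\tau=C\sqrt{(\log n)/n}$ so that $nK\,\mathbb P(|w_j|>\tau/2)\le1/n$.

*The bulk.* The sum $B(q)=\sum_j\min(|w_j|,\tau)^d$ has mean within $1/n$ of $\mu_d$. Its Lipschitz constant in $A$ is at most

$$d\,\tau^{d-1}M\sqrt{nK}=O(\log^{-1/2}n).$$

By (T1) and a union bound over $C_0^n$ points, with probability $1-o(1)$ we have $B(q)=\mu_d+o(1)$ uniformly on $\mathcal N$.

*The large terms.* The norm of the vector $((|w_j|-\tau/2)_+)_j$ is $M$-Lipschitz and has mean at most $1$. The same union bound shows that it is $O(1)$ on $\mathcal N$. Hence $\sum_{|w_j|>\tau}w_j^2\le C$. Now

$$S_d(q)-B(q)=\sum_{|w_j|>\tau}(w_j^d-\tau^d)\ge\rho(q)^d-\tau^d,$$

which proves the lower estimate.

For the upper estimate, the terms with $\tau<|w_j|\le n^{-1/8}$ contribute at most $Cn^{-1/4}$. At most $Cn^{1/4}$ indices have $|w_j|>n^{-1/8}$. By (6), the Gram matrix of their atoms has norm $1+o(1)$. So their $w_j^2$ sum to at most $1+o(1)$, and they contribute at most $\rho(q)^2+o(1)$. ∎

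**Selecting one output per kernel.** Both estimators below accept a set of net points with two properties. Each accepted point is within $\varepsilon$ of a signed shift of a kernel, and each kernel has such a point. Modulo signed shifts, distinct kernels are at distance at least $\sqrt2-o(1)$, by incoherence. Since $\varepsilon<1/4$, a maximal subset of accepted points whose pairwise distances modulo signed shifts exceed $1/2$ contains exactly one point per kernel. It therefore achieves $\varepsilon$-recovery.

**Proof of Theorem 3.1(2).** Put $\eta=\varepsilon/\sqrt{8d}$ and $M=16/\eta$. The distance from a random kernel to $\{q\in\mathbb R^n:\|\widehat q\|_\infty\le M/2\}$ is $1$-Lipschitz. Deleting the large frequencies and using (4) shows that its mean is at most $\sqrt{12}/M<\eta/4$. By (T1), it is at most $\eta/2$ for all kernels with probability $1-o(1)$.

After normalizing the nearest point, every kernel is within $\eta$ of the set $\{q\in\mathbb S^{n-1}:\|\widehat q\|_\infty\le M\}$. Let $\mathcal N$ be an $\eta$-net of this set with at most $(3/\eta)^n$ points.

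By (5), $\|T_2(A)\|\le2K$ with probability $1-o(1)$. Apply Proposition 3.7, and apply Proposition 3.6 with $\delta=\eta^2$. Since $\mu_d\le CK/n$ and $K\to\infty$, we have $S_d/K=o(1)$ on $\mathcal N$. For $p\ge CK^d$, with probability $1-o(1)$ we thus obtain

$$\rho(q)^d-2\eta^2\le\widetilde S_d(q)-\mu_d\le\rho(q)^2+2\eta^2\qquad\text{for all }q\in\mathcal N.$$

Accept $q$ if $\widetilde S_d(q)-\mu_d\ge1-3d\eta^2$. Each kernel has a net point within $2\eta$. That point has $\rho^d\ge1-2d\eta^2$ and is accepted. Conversely, an accepted point has $\rho\ge\rho^2\ge1-4d\eta^2$, so it lies within $\sqrt{8d}\,\eta=\varepsilon$ of a signed atom. ∎

**Proof of Theorem 3.2(2).** Let $d$ be the smallest even integer greater than $2\alpha+2$, so that $d\le2\alpha+4$. For $A\in\mathcal T$ and every kernel $a_k$,

$$1\le S_{d+2}(a_k)\le S_d(a_k)\le1+K\big((\log n)/\sqrt n\big)^{d-2}=1+o(1).$$

Both functions are $CK$-Lipschitz on the unit ball. Let $\mathcal N$ be a $K^{-2}$-net of the sphere with at most $(3K^2)^n$ points. At the net point nearest to a kernel, both functions equal $1+o(1)$.

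Apply Proposition 3.6 to the orders $d$ and $d+2$, with $M=\sqrt n$ and $\delta=1/\log n$. This requires $CnK^{d+2}\log^3n$ samples, which is less than $K^{2\alpha+7}$ for large $n$.

Put $\eta=\varepsilon^2/6$, and accept $q$ if $\widetilde S_d(q)\le1+\eta$ and $\widetilde S_{d+2}(q)\ge1-\eta$. The net point nearest to each kernel is accepted. Every accepted point satisfies

$$\max_j\langle v_j,q\rangle^2\ge\frac{S_{d+2}(q)}{S_d(q)}\ge\frac{1-\eta-o(1)}{1+\eta+o(1)}\ge1-3\eta.$$

It therefore lies within $\sqrt{6\eta}=\varepsilon$ of a signed atom. ∎
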